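# Differentially Private Smart Metering with Nonlinear Batteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A household can mask its appliances from a smart meter by charging and discharging a battery at random. To sustain differential privacy on infinite streams, Backes and Meiser assume a hidden energy source or the deliberate discarding of energy. We determine which batteries can do without this assumption. We consider a battery with one state variable, a known, monotone, piecewise smooth charge law and one energy flow per metering slot, in a household whose base load covers the battery's throughput. If some charge cycle contracts small changes of the level, then sufficiently small activations can be hidden forever, from any initial level. If no cycle contracts but some cycle expands them, this is possible when the secret initial level has a density, and impossible when it is discrete. If all cycles are neutral, as with constant or rate-dependent efficiency, no mechanism is $(\epsilon,\delta)$-private for any $\epsilon$ and any $\delta<1$. For a weak level dependence of strength $\kappa$ that contracts or expands some cycle to first order, and fixed $\epsilon\le1$ and $\delta\le1/4$, the largest activation that can be hidden has order $\log^{-3/2}(1/\kappa)$ as $\kappa\to0$.

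## 1 Introduction

Smart meters report a household's consumption every few minutes, and these reports reveal which appliances were in use. A battery behind the meter offers a defense that needs no cooperation from the utility: random charging and discharging adds physical noise to every reading.

Backes and Meiser [1] developed this defense into a differential privacy guarantee for infinite streams. Their main obstacle is that an adversary who knows all loads but one can track the battery level up to an offset. Keeping the level within its bounds gradually gives this offset away. They therefore assume that some energy escapes observation, because a hidden source supplies it or because the household buys and discards it. Their battery is ideal. They note that real batteries deliver less under heavy load, and set such effects aside.

Real batteries lose energy, and the meter does not see the loss. We ask whether this can replace the assumption of [1]. The amount of loss turns out not to decide the question. What decides it is how the loss depends on the battery level.

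### 1.1 Our Contributions

We describe a battery by a *charge law*: a flow $r$ during one slot takes the level from $s$ to $\varphi(s,r)$. The law is public, increasing and piecewise smooth (Definition 2). Capacity and throughput may never be exceeded. We assume that the base load is at least the throughput, so that no energy is sold.

A *cycle* is a sequence of flows that returns the battery to its starting level. Its *multiplier* is the factor by which it scales a small change of that level. Theorem 1 sorts all charge laws into three classes.

| Multipliers | Example | Privacy on infinite streams |
|---|---|---|
| Some below 1 | Self-discharge | Possible from every initial level |
| None below 1, some above 1 | Ohmic loss, with voltage rising in the level | Possible if the secret initial level has a density, impossible if it is discrete |
| All equal to 1 | Constant or rate-dependent efficiency | Impossible |

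Here "possible" means that for all $\epsilon,\delta>0$, an online mechanism hides activations up to some positive size. "Impossible" means that privacy fails for every activation size, every $\epsilon$ and every $\delta<1$, even if the mechanism knows all future loads.

The second class is the least expected. Such a battery never forgets an activation, and even amplifies its effect. Privacy is possible because one secret real number, the initial level, can pay for all future noise.

Level dependence is typically weak, so we also ask how much of it is needed. Consider laws $s+g(r)+\kappa\psi(s,r)$ in which $\psi$ changes some multiplier to first order. For $0<\epsilon\le1$, $0<\delta\le1/4$ and all sufficiently small $\kappa$, Theorem 2 shows that the largest activation that can be hidden is

$$\Theta\left(\frac{\epsilon+\delta}{\sqrt{\ln(e+\epsilon/\delta)}\;\ln^{3/2}(1/\kappa)}\right).$$

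The designer may choose the distribution of the initial level. The constants depend on $g$, $\psi$ and the resource bounds, but not on $\epsilon$, $\delta$ or $\kappa$.

### 1.2 Further Related Work

Zhang et al. [14] respond to the capacity bound by relaxing the privacy definition. Laforet et al. [10] derive privacy guarantees for particular charging strategies. We know of no earlier characterization of the charge laws that permit privacy on infinite streams.

With an ideal battery, the cumulative readings solve the continual counting problem of Dwork et al. [6] and Chan et al. [4]. Its optimal error was recently determined by Bairaktari, Dahl and Larsen [2] and by Harrison and Leeman [8]. The bounds of [8] rule out an ideal battery for $\epsilon\le1$ and $\delta\le1/4$. With a nonlinear battery the readings need not approximate any prefix sum, and our impossibility proof uses a different, combinatorial argument. The converse in Theorem 2, on the other hand, is an adaptation of the clipped midrange test of [8]. We observe that this test tolerates a step whose height depends on the output.

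Decay is known to help privacy, both for decayed sums [3] and for stable filters and contracting observers [11, 12]. The first row of our table rests on the same principle. Our use of cycles is an elementary form of two ideas from dynamics, shadowing and Livšic's theorem (see [9]). The alternating walks in Lemma 5 are in the spirit of Tardos's work on graphs with ordered edge colors [13]. The mechanism of Section 5 combines the binary tree of [4, 6] with bounded noise in the style of Dagan and Kur [5].

### 1.3 Outline of the Paper

Section 2 recalls differential privacy, and Section 3 introduces the battery model. Section 4 classifies charge laws. Section 5 treats weak level dependence. Section 6 gives examples, Section 7 discusses the assumptions, and Section 8 concludes. Proofs are postponed to Appendix A.

## 2 Preliminaries

A *stream* $x=(x_1,x_2,\dots)$ lists the real-valued load of each slot. Two streams are *$\Delta$-neighbors* if they differ in one slot, by at most $\Delta$.

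**Definition 1 (Privacy on Streams).** A mechanism with output $y(x)$ is *$(\epsilon,\delta)$-private for sensitivity $\Delta$* if, for all $\Delta$-neighbors $x,x'$ and all measurable sets $S$,
$$\Pr[y(x)\in S]\le e^\epsilon\Pr[y(x')\in S]+\delta .$$

This is the notion of [1], with loads in place of device sets. It suffices to verify it on finite prefixes of the output, since cylinder sets approximate every measurable set under both distributions.

All quantitative statements assume $0<\epsilon\le1$ and $0<\delta\le1/4$, and use the abbreviations
$$\eta=\epsilon+\delta,\qquad \Lambda=\ln(e+\epsilon/\delta).$$

We use two published facts.

**Fact 1** ([1, Lemma 1]). If on every input a mechanism is within statistical distance $\delta'$ of an $(\epsilon,\delta)$-private one, then it is $(\epsilon,\delta+(1+e^\epsilon)\delta')$-private.

**Fact 2** ([7]). Let *truncated Laplace noise* have density proportional to $e^{-\epsilon|z|/\Delta}$ on $|z|\le\frac\Delta\epsilon\ln\big(1+\frac{e^\epsilon-1}{2\delta}\big)$. Adding it to a real number is $(\epsilon,\delta)$-private for sensitivity $\Delta$.

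The radius in Fact 2 is at most $\frac\Delta\epsilon\ln(1+\epsilon/\delta)\le2\Delta\Lambda/\eta$. We also need the following form of group privacy.

**Lemma 1.** *There is an integer $k=k(\epsilon,\delta)\ge\Lambda/(16\eta)$ such that every $(\epsilon,\delta)$-private mechanism satisfies $\Pr[y(x)\in S]\le e^\Lambda\Pr[y(x')\in S]+1/4$ whenever $x$ and $x'$ are joined by $k$ neighbor steps.*

## 3 Smart Metering with a Nonlinear Battery

### 3.1 Modeling the Battery

**Definition 2 (Charge Law).** A *charge law* with capacity $c$ and throughput $b$ is a continuous map $\varphi:[0,c]\times[-b,b]\to\mathbb R$ with three properties.

1. It is $C^1$ on each of the closed halves $r\le0$ and $r\ge0$, with $\partial_s\varphi>0$ and $0<\alpha\le\partial_r\varphi\le\beta$.
2. $\varphi(s,-b)<s<\varphi(s,b)$ for all $s$.
3. $\varphi(c/2,\pm b)\in(0,c)$.

The first property allows different efficiencies for charging and discharging. The second says that the level can be moved both ways. The third says that a half-full battery cannot be filled or emptied in one slot.

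An initial level $s_0$ and flows $r_1,r_2,\dots$ define a *trajectory* $s_t=\varphi(s_{t-1},r_t)$. It is *feasible* if always $s_t\in[0,c]$ and $|r_t|\le b$. By property 2 and compactness, there is an $N$ such that any two levels are joined by a feasible trajectory of $N$ equal steps. Its flows depend continuously on the two levels.

### 3.2 Modeling the Mechanism

**Definition 3 (Mechanism).** A *mechanism* assigns to every stream $x$ with $x_t\ge b$ a random, almost surely feasible trajectory. The distribution $\pi$ of $s_0$ must not depend on $x$. The output is the sequence of readings $y_t=x_t+r_t$. The mechanism is *oblivious* if the distribution of the whole trajectory does not depend on $x$.

The readings are nonnegative, and all energy passes either to the appliances or through the charge law. The adversary knows $\varphi$, $\pi$ and the mechanism, but does not observe $s_0$.

An oblivious mechanism runs online: given $s_0$, it draws each flow from its conditional distribution. All our constructions are oblivious. Our negative results cover all mechanisms.

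We write $\Delta^*(\varphi)$ for the supremum of the sensitivities for which an $(\epsilon,\delta)$-private mechanism exists, with any $\pi$.

### 3.3 Cycles

**Definition 4 (Multipliers).** A *path* is a finite feasible trajectory with all levels in $(0,c)$. Its *multiplier* is $\prod_t\partial_s\varphi(s_{t-1},r_t)$. A *cycle* is a path that ends where it starts. It is *contracting*, *neutral* or *expanding* if its multiplier is less than, equal to or greater than 1.

Without contracting cycles, differences in level persist.

**Lemma 2.** *(i) If all cycles are neutral, there are a $C^1$ function $H$ on $[0,c]$ with $H'>0$ and a function $g$ such that*
$$H(\varphi(s,r))=H(s)+g(r)$$
*for every feasible step. The slope of $g$ is bounded below by a positive constant.*

*(ii) If no cycle is contracting, there is $\mu_0>0$ with the following property. Any two feasible trajectories with the same flows in slots $i+1,\dots,t$ and with $s'_i\ge s_i$ satisfy $s'_t-s_t\ge\mu_0(s'_i-s_i)$.*

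## 4 Privacy-Aware Smart Metering Without Hidden Energy

### 4.1 Privacy Guarantees from Contracting and Expanding Cycles

We repeat a cycle forever and add small independent noise to its flows. Privacy is then immediate, and the issue is feasibility. A contracting cycle damps the accumulated noise. For an expanding cycle, the initial level must anticipate the noise.

As an illustration, let $z_t=s_t-c/2$ obey $z_t=(1+\kappa)z_{t-1}+r_t$, with $|r_t|\le\kappa c/2$. The choice $z_0=-\sum_{t\ge1}(1+\kappa)^{-t}r_t$ keeps $|z_t|\le c/2$ forever. The next lemma is the nonlinear version.

**Lemma 3.** *Let $r^*$ be the flows of a feasible trajectory that starts at $s^*$, has all later levels in $(0,c)$, and eventually repeats a cycle forever. Call $r\in[-b,b]^{\mathbb N}$ $\xi$-close if $\sup_t|r_t-r_t^*|\le\xi$.*

*(i) If the cycle is contracting, there is $\xi>0$ such that every $\xi$-close $r$ is feasible from every level in $[0,c]$ within $\xi$ of $s^*$.*

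*(ii) If the cycle is expanding and $s^*\in(0,c)$, then for every $\varrho>0$ there is $\xi>0$ such that every $\xi$-close $r$ is feasible from some level within $\varrho$ of $s^*$. This level can be chosen as a Borel function of $r$.*

Part (ii) prescribes the initial level. One extra slot lets us start from an arbitrary density instead.

**Lemma 4.** *Suppose that $\varphi$ has a contracting cycle and $\pi$ is arbitrary, or that $\varphi$ has an expanding cycle and $\pi$ has a density. Then for all $\epsilon,\delta>0$ there is $\Delta>0$ and an oblivious mechanism with initial distribution $\pi$ that is $(\epsilon,\delta)$-private for sensitivity $\Delta$.*

### 4.2 Limits on Privacy Guarantees

For the negative results it suffices to consider one device, described by a binary string. Privacy forces many neighboring strings to be consistent with the same readings. We show that among so many strings, one runs far ahead of another.

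**Definition 5 (Ladder).** A *$K$-ladder* is a pair of binary strings $u,u'$ such that, for some $t$, we have $u_j\le u'_j$ for all $j\le t$, with strict inequality for exactly $K$ of these $j$.

**Lemma 5.** *For every $K$ and $\rho>0$ there is an $n$ with the following property. If $L,U\subseteq\{0,1\}^n$ and $L$ contains no $K$-ladder, then there are at most $\rho n(|L|+|U|)$ pairs $(u,v)\in L\times U$ in which $v$ arises from $u$ by changing one 0 to 1.*

By Lemma 2, a long ladder would overrun the capacity. This yields a strong converse.

**Lemma 6.** *Suppose that all cycles of $\varphi$ are neutral and $\pi$ is arbitrary, or that no cycle is contracting and $\pi$ is concentrated on a countable set. Then no mechanism with initial distribution $\pi$ is $(\epsilon,\delta)$-private, for any $\Delta>0$, $\epsilon<\infty$ and $\delta<1$.*

### 4.3 Obtaining an Overall Classification

We say that privacy is *possible from $\pi$* if the conclusion of Lemma 4 holds, and *impossible from $\pi$* if that of Lemma 6 holds. The two lemmas give our first main result.

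**Theorem 1.** *Every charge law falls into exactly one of three classes.*

*(a) Some cycle is contracting. Then privacy is possible from every $\pi$.*

*(b) No cycle is contracting, and some cycle is expanding. Then privacy is possible from every $\pi$ with a density, and impossible from every $\pi$ concentrated on a countable set.*

*(c) All cycles are neutral. Then privacy is impossible from every $\pi$.*

For a fixed law in class (a) or (b), an infinite stream costs only a constant factor more than a single reading.

**Corollary 1.** *In classes (a) and (b) there is $C_\varphi>0$, independent of $\epsilon$ and $\delta$, such that $C_\varphi\,\eta/\Lambda\le\Delta^*(\varphi)\le32b\,\eta/\Lambda$.*

## 5 Privacy-Aware Smart Metering with Weak Level Dependence

We now approach class (c) through laws
$$\varphi_\kappa(s,r)=s+g(r)+\kappa\psi(s,r),\qquad\kappa>0 .$$
Here $\varphi_0$ is a charge law, $\alpha$ and $\beta$ bound the slope of $g$, and $\psi$ is continuous and $C^1$ on each half. Thus $\varphi_\kappa$ is a charge law for small $\kappa$. The losses described by $g$ need not be small.

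Fix a cycle $(s_t^*,r_t^*)$ of $\varphi_0$ of length $p$ with $|r_t^*|<b$, and extend it periodically. We assume that
$$\Psi:=\sum_{t=1}^p\partial_s\psi(s^*_{t-1},r^*_t)\ne0 .$$
In this section, constants may depend on $g,\psi,b,c$ and the cycle. How small $\kappa$ must be may also depend on $\epsilon$ and $\delta$.

### 5.1 The Cascading Mechanism

Extend $g$ to $\mathbb R$ with slope $\alpha$, and extend $\psi$ to $\mathbb R^2$ by projecting onto its domain. Suppose first that $\Psi<0$. By continuity, there are constants $B,\theta,\lambda>0$ for which the following stability condition holds.

**(S)** The function $\psi$ is bounded by $B$ and $B$-Lipschitz in each argument. The boxes $Q_t=\{|s-s^*_{t-1}|\le\theta,\ |r-r^*_t|\le\theta\}$ lie in $(0,c)\times(-b,b)$, and $\partial_s\psi$ exists on them. For any choice of one point from each of $p$ consecutive boxes, the values of $\partial_s\psi$ sum to at most $-\lambda$.

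The battery forgets an activation after about $1/\kappa$ slots. On shorter time scales, we steer it along the cycle using a private estimate $\hat s_t$ of its level. This carries the noise cascade of [1] to depth $\log_2(1/\kappa)$.

**Definition 6 (Cascading Mechanism).** Let $h=\lceil\log_2(1/\kappa)\rceil$ and $\sigma=\omega/(h+1)$, for a small constant $\omega$. Let all $\zeta_t,\zeta_t'$ be independent, with density $\nu(z)\propto\exp(-1/(1-z^2))$ on $(-1,1)$. Start from $s_0=\hat s_0=s_0^*$. In slot $t$:

1. Compute the planned flow $u_t=g^{-1}(s_t^*-\hat s_{t-1})$.
2. Apply the flow $r_t=u_t+\sigma\zeta_t$, reaching the level $s_t$.
3. If $2^h$ divides $t$, put $a_t=s_t+\sigma\zeta'_t$ and $\hat s_t=a_t$. Otherwise let $t^-$ be $t$ with its lowest binary 1 removed, and put $a_t=s_t-s_{t^-}+\sigma\zeta_t'$ and $\hat s_t=\hat s_{t^-}+a_t$.

### 5.2 Differential Privacy of the Cascading Mechanism

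One activation affects infinitely many of the $a_t$, and the noise has bounded support. We therefore need a composition bound that does not depend on the number of queries.

**Lemma 7.** *There is an absolute constant $A$ with the following property. For $\tau\in[0,1]$, let $P_\tau$ be the distribution of a finite transcript*
$$a_j=q_j(\tau,a_1,\dots,a_{j-1})+\sigma\zeta_j ,$$
*where the $\zeta_j\sim\nu$ are independent and the $q_j$ are measurable and Lipschitz in $\tau$. Suppose that for every transcript, at almost every $\tau$ at which it has positive density,*
$$\max_j|\partial_\tau q_j|\le D,\qquad\sum_j|\partial_\tau q_j|\le mD .$$
*If $m\ge m_0(\epsilon,\delta)$ and $\sigma\ge AD\sqrt{m\Lambda}/\eta$, then $P_1(S)\le e^\epsilon P_0(S)+\delta$ for all measurable $S$.*

Write $\Delta_\kappa=\eta\big/\big(\sqrt\Lambda\,\ln^{3/2}(1/\kappa)\big)$.

**Lemma 8.** *Assume (S), where $\psi$ may vary with $\kappa$ as long as $B,\theta,\lambda$ do not. There are constants $\omega,C_1>0$ such that, for small $\kappa$, the cascading mechanism keeps $(s_{t-1},r_t)\in Q_t$ for all $t$ and is $(\epsilon,\delta)$-private for sensitivity $C_1\Delta_\kappa$.*

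An expanding law contracts when it is run backwards, and the privacy of an oblivious mechanism does not depend on the direction of time.

**Lemma 9.** *If $\Psi>0$, there is a constant $C_1>0$ such that, for small $\kappa$, some oblivious mechanism with a random initial level is $(\epsilon,\delta)$-private for sensitivity $C_1\Delta_\kappa$.*

### 5.3 A Matching Converse

**Lemma 10.** *There is an absolute constant $C$ such that $\Delta^*(\varphi_\kappa)\le C(c/\alpha)\Delta_\kappa$ for small $\kappa$. This bound does not need the assumption $\Psi\neq0$.*

Lemmas 8 to 10 give our second main result.

**Theorem 2.** *Suppose that $\Psi\ne0$. There are constants $C_1,C_2>0$ such that for all $0<\epsilon\le1$ and $0<\delta\le1/4$, and all sufficiently small $\kappa>0$,*
$$\frac{C_1\,\eta}{\sqrt\Lambda\,\ln^{3/2}(1/\kappa)}\le\Delta^*(\varphi_\kappa)\le\frac{C_2\,\eta}{\sqrt\Lambda\,\ln^{3/2}(1/\kappa)} .$$
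*If $\Psi<0$, the left bound is attained from a fixed, public initial level.*

### 5.4 Interpretation

For fixed privacy parameters, hiding activations of small size $\Delta$ requires a level dependence of strength only $\exp(-\Theta(\Delta^{-2/3}))$.

Correlated noise is essential for this. Consider the law $(1-\kappa)s+r$ and an oblivious mechanism with independent flows. By Lemma 1, the support of each flow has diameter at least $k\Delta$. The support of $s_t-(1-\kappa)^ts_0$ then has diameter at least $(1-o(1))k\Delta/\kappa$ as $t\to\infty$. Independent noise therefore needs $\kappa\ge k\Delta/c$.

## 6 Concrete Use Cases

**Inefficiency and heavy load.** Constant charging and discharging efficiencies give a law $s+g(r)$. So does the heavy-load effect mentioned in [1], when it is modeled by a loss that depends only on the flow. These batteries are in class (c), however large their losses are. For them, an additional assumption such as that of [1] is necessary.

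**Self-discharge.** For the law $(1-\kappa)s+g(r)$, every cycle is contracting. It is in class (a), and Theorem 2 applies with $\Psi=-p$.

**Internal resistance.** To leading order, a cell with voltage $V(s)$ and constant resistance obeys
$$\varphi(s,r)=s+r-\kappa r^2/V(s)^2 .$$
Take $b\le c/4$ and $2\kappa b<1$. If $V\equiv1$, the law is in class (c).

Now let $V(s)^2=1+s/c$, as for a capacitor operated above a minimum voltage. Then $\partial_s\varphi\ge1$, with strict inequality whenever $r\ne0$. This law is in class (b), and Theorem 2 applies with $\Psi>0$. At every level and flow, the second device loses at most as much energy as the first. Nevertheless, only the second can provide privacy on infinite streams.

## 7 Discussion

**Adversary model.** As in [1], the adversary may know all loads but one. It also knows the charge law exactly. Lemma 6 uses a single device, and the base load plays no role in the negative results.

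**Energy losses.** Our mechanisms discard no energy, but the battery still dissipates whatever its law dictates. The restriction to one flow per slot matters. A controller that can charge and discharge a lossy battery within a slot can dispose of energy unobserved, which restores the assumption of [1].

**Practical feasibility.** The constants are not optimized, and we do not claim practical battery sizes. The constructions for expanding cycles treat the level as an exact real number, and Lemma 9 obtains its mechanism by compactness. Theorem 1(b) shows that a secret of finite precision cannot suffice in that class.

**Cases not covered.** We do not treat households without a base load, or batteries with further state variables such as temperature. In class (b), we leave open the initial distributions that are neither discrete nor absolutely continuous.

## 8 Conclusions

Within our model, the hidden energy of Backes and Meiser can be dispensed with, for a suitable initial distribution and small enough activations, exactly when the battery has a cycle that is not neutral. A public initial level suffices exactly when some cycle is contracting. When a weak level dependence changes a multiplier to first order, the size of the activations that can be hidden decays only as $\log^{-3/2}(1/\kappa)$, and this rate is optimal.

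## A Postponed Proofs

**Proof of Lemma 1.** Take $k=\max(1,\lfloor\Lambda/(8\eta)\rfloor)\ge\Lambda/(16\eta)$. If $k=1$, the claim follows from $\epsilon\le1\le\Lambda$ and $\delta\le1/4$.

Otherwise, iterating the privacy inequality gives the parameters $k\epsilon\le\Lambda/8$ and $k\delta e^{k\epsilon}$. Since $\eta/\delta\ge e^{\Lambda-1}$, the latter is at most $\frac e8\Lambda e^{-7\Lambda/8}\le\frac17$. ∎

**Proof of Lemma 2.** (i) Let $W(s)$ be the product of $\partial_s\varphi$ along the $N$ equal steps from $s$ to $c/2$. It is continuous and positive on $[0,c]$.

All paths from $s\in(0,c)$ to $c/2$ have multiplier $W(s)$, because one fixed return path closes each of them into a neutral cycle. Hence
$$W(s)=\partial_s\varphi(s,r)\,W(\varphi(s,r))$$
whenever $s$ and $\varphi(s,r)$ lie in $(0,c)$.

Put $H(s)=\int_0^sW$ and fix $r$. The levels from which $r$ is feasible form an interval with $c/2$ in its interior. On that interior, $H(\varphi(s,r))-H(s)$ has derivative zero. On the whole interval it therefore equals $g(r):=H(\varphi(c/2,r))-H(c/2)$. The slope of $g$ is at least $\alpha\min W$.

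(ii) Let $M=\max(1,\max\partial_s\varphi)$. Every path can be closed in $N$ steps, so its multiplier is at least $\mu_0=M^{-N}$. A trajectory with the given flows that starts strictly between $s_i$ and $s_i'$ stays strictly between the two given trajectories, and so it is a path. The mean value theorem gives the claim. ∎

**Proof of Lemma 3.** Let $a$ be the level at which the repetitions start. Under the flows $r^*$, let $P$ be the map on levels given by the initial segment, and $F$ the map given by one lap. Both are strictly increasing, and $P(s^*)=F(a)=a$.

Let $J$ be a sufficiently small closed interval centered at $a$. A lap started in $J$ stays in $(0,c)$. Moreover, $F(J)\subset\operatorname{int}J$ in case (i), and $J\subset\operatorname{int}F(J)$ in case (ii). These are finitely many strict inequalities on the trajectories of the endpoints of $J$. For small $\xi$, they therefore hold in every lap of every $\xi$-close sequence.

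(i) For small $\xi$, the initial segment started within $\xi$ of $s^*$ is feasible and ends in $J$. Every later lap is feasible and ends in $J$ again.

(ii) Choose a closed interval $I$ centered at $s^*$, of radius at most $\varrho$, from which the initial segment stays in $(0,c)$. Shrink $J$ so that $J\subset\operatorname{int}P(I)$. These properties also persist for small $\xi$.

Given a $\xi$-close $r$, let $I_j$ be the set of starting levels in $I$ for which each of the first $j$ laps begins in $J$. By induction and the intermediate value theorem, the levels reached from $I_j$ at the beginning of lap $j$ fill all of $J$. The sets $I_j$ are thus nonempty, compact and nested. Every point of their intersection starts a feasible trajectory.

The set of pairs $(r,s)$ with $s\in\bigcap_jI_j$ is compact in the product topology. The least such $s$ is therefore lower semicontinuous in $r$, and hence Borel. ∎

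**Proof of Lemma 4.** We may assume $\epsilon\le1$ and $\delta\le1/4$. For a reference sequence $r^*$ and $\xi\le b$, consider the flows
$$r_t=\Big(1-\frac{\xi}{2b}\Big)r_t^*+z_t,\tag{1}$$
where the $z_t$ are independent truncated Laplace variables for a sensitivity $\Delta\le\xi\eta/(4\Lambda)$. Then $|z_t|\le\xi/2$, so $r$ lies in $[-b,b]^{\mathbb N}$ and is $\xi$-close. By Fact 2 and independence, $x+r$ is $(\epsilon,\delta)$-private.

*Contracting cycle.* From each level choose a trajectory that joins the cycle, and apply Lemma 3(i). Finitely many of the resulting neighborhoods cover $[0,c]$. Let $\xi$ be the least of their tolerances. Given $s_0$, use (1) with the reference sequence of the first neighborhood containing $s_0$. This is feasible and private for each $s_0$, and thus for any mixture $\pi$.

*Expanding cycle.* Let $R(s,s')$ be the flow that takes $s$ to $s'$ in one slot, where such a flow exists. From each level, some flow outside $\{0,\pm b\}$ leads into $(0,c)$. By compactness and the implicit function theorem, we can split $[0,c]$ into finitely many intervals $I$, each with a target $s^I\in(0,c)$, so that $R$ is defined and $C^1$, with $\partial_sR\ne0$, for $s\in\bar I$ and $s'$ near $s^I$.

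It suffices to treat $\pi$ conditioned on one such $I$ of positive probability. Then $R(s_0,s')$ has a density. Its distribution is continuous in $s'$ with respect to statistical distance. This follows from the change of variables formula when $s_0$ has a continuous density supported in the interior of $I$, and by $L^1$ approximation in general. Choose $\varrho$ so that, for $|s'-s^I|\le\varrho$, the distance between $R(s_0,s')$ and $R(s_0,s^I)$ is at most $\delta'=\delta/(2+2e^\epsilon)$.

Take a trajectory from $s^I$ that joins the cycle, and let $\xi$ be given by Lemma 3(ii). Draw $(r_2,r_3,\dots)$ as in (1), with $\delta/2$ in place of $\delta$, independently of $s_0$. Let $s_1$ be the starting level that Lemma 3(ii) assigns to this sequence, and set $r_1=R(s_0,s_1)$. The trajectory is feasible.

Replacing $r_1$ by $R(s_0,s^I)$ changes the distribution of the flows by at most $\delta'$. After this replacement the flows are independent, and the first has a density. Translation is continuous in $L^1$, so for small $\Delta$ a shift of at most $\Delta$ moves the first flow by statistical distance at most $\delta/2$. The modified flows thus give $(\epsilon,\delta/2)$-privacy. Fact 1 completes the proof. ∎

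**Proof of Lemma 5.** Regard $L$ and $U$ as disjoint vertex sets, and each counted pair as an edge labeled by the changed coordinate. Let $f(n)$ be the supremum of
$$\frac{\text{number of edges with labels in }J}{n(|L|+|U|)}$$
over all string lengths, all $L$ without a $K$-ladder, all $U$, and all intervals $J$ of $n$ coordinates. Splitting $J$ shows that $f(2n)\le f(n)\le1$. Hence $f(2^j)$ converges to some $f_\infty$, and it suffices to show that $f_\infty=0$.

Suppose that $f_\infty>0$. For $n=2^j\to\infty$, choose $L,U,J$ with $|J|=2n$ whose ratio tends to $f_\infty$. Keep only the edges with labels in $J$, and put $V=|L|+|U|$. Direct the edges labeled in the first half of $J$ from $L$ to $U$, and the others from $U$ to $L$.

A directed walk of $2K$ edges that starts in $L$ also ends in $L$. It raises $K$ coordinates up to the midpoint of $J$, and lowers none of the coordinates up to that point. Its endpoints would form a $K$-ladder. Consequently, no directed walk has more than $2K$ edges.

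Let the *height* of a vertex be the length of the longest directed walk ending there. Let $a_l$ be the fraction of vertices of height less than $l$. Then $a_0=0$ and $a_{2K+1}=1$.

Deleting the vertices of height less than $l$ removes at most $2na_lV$ edges. Afterwards, a vertex of height $l$ has no incoming edge, so all its edges have labels in one half of $J$. Apply the definition of $f(n)$ to each half, omitting the vertices that have no edge in that half. The two vertex sets have total size at most $(2-(a_{l+1}-a_l))V$. Dividing the edge count by $2nV$ gives
$$f_\infty-o(1)\le a_l+f(n)\Big(1-\frac{a_{l+1}-a_l}2\Big).$$
Since $f(n)\to f_\infty>0$, it follows that $a_l\to0$ implies $a_{l+1}\to0$. By induction $a_{2K+1}\to0$, a contradiction. ∎

**Proof of Lemma 6.** For $w\in\{0,1\}^n$, let $x(w)$ have load $b+\Delta w_t$ in slot $t\le n$, and load $b$ afterwards. We look only at the first $n$ readings $y$.

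Give each run a *tag*. In the neutral case the tag is constant, and in the other case it is $s_0$. Call $w$ *consistent* with $(y,a)$ if the flows $y-x(w)$ are feasible for $n$ slots from an initial level with tag $a$.

*Consistent strings contain no long ladder.* Let $u,u'$ be a $K$-ladder up to slot $t$, with both strings consistent with $(y,a)$.

In the neutral case, Lemma 2(i) bounds both $\sum_{j\le t}g(y_j-x_j(u))$ and $\sum_{j\le t}g(y_j-x_j(u'))$ by $H(c)-H(0)$ in absolute value. The two sums differ by at least $K\Delta$ times the minimum slope of $g$.

In the other case, pass from $u$ to $u'$ on the first $t$ coordinates, one coordinate at a time. By monotonicity, all intermediate trajectories started from $a$ lie between the two given ones, so they are feasible up to slot $t$. Each change lowers the level in its own slot by at least $\alpha\Delta$. By Lemma 2(ii), it lowers $s_t$ by at least $\mu_0\alpha\Delta$. Hence $K\mu_0\alpha\Delta\le c$.

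In both cases there is a $K$, independent of $n,y,a$, such that the consistent strings contain no $K$-ladder.

*Some neighbors have almost disjoint outputs.* Fix $\rho_0>0$ and a finite set $F$ of tags of probability at least $1-\rho_0$. Choose $n$ by Lemma 5 with $\rho=\rho_0/|F|$. With respect to a common dominating measure, let $p_w$ be the density of $y$ on input $x(w)$, and let $p_{w,a}$ be its part with tag $a$. For almost every $y$, the inequality $p_{w,a}(y)>0$ implies that $w$ is consistent with $(y,a)$.

Fix such a $y$ and tags $a,a'\in F$. Apply Lemma 5 to $L=\{w:p_{w,a}(y)>z\}$ and $U=\{w:p_{w,a'}(y)>z\}$, and integrate over $z>0$. This gives
$$\sum_{(u,v)}\min(p_{u,a},p_{v,a'})\le\rho n\sum_w(p_{w,a}+p_{w,a'}),$$
where $(u,v)$ ranges over the $n2^{n-1}$ upward edges of the cube.

Now $\min(p_u,p_v)$ is at most $\sum_{a,a'\in F}\min(p_{u,a},p_{v,a'})$ plus the parts of $p_u$ and $p_v$ with tags outside $F$. Integrating over $y$ and averaging over the edges, we find an edge with
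$$\int\min(p_u,p_v)\le4|F|\rho+2\rho_0=6\rho_0 .$$

On the other hand, let $S=\{p_u>p_v\}$. Privacy gives
$$\int\min(p_u,p_v)=\int_Sp_v+\int_{S^c}p_u\ge e^{-\epsilon}(1-\delta).$$
As $\rho_0$ was arbitrary, this contradicts $\delta<1$. ∎

**Proof of Corollary 1.** Use the flows (1) around a cycle that is not neutral, with the initial level supplied by Lemma 3. The tolerance $\xi$ does not depend on $\epsilon$ or $\delta$, so $C_\varphi=\xi/4$ works.

Conversely, take two streams that differ by $k\Delta$ in the first slot. If $k\Delta>2b$, their first readings have disjoint supports, which contradicts Lemma 1. Thus $\Delta\le2b/k\le32b\eta/\Lambda$. ∎

**Proof of Lemma 7.** The function $\ell=-\nu'/\nu$, given by $\ell(z)=2z/(1-z^2)^2$, is odd and has finite moments of all orders under $\nu$. Put $I=\mathbb E\,\ell(\zeta)^2$, $A=32\sqrt I$ and $\mu=\eta/(A\sqrt\Lambda)$.

For fixed $\tau$, the coefficient $w_j=\partial_\tau q_j/\sigma$ is determined by the earlier answers. For almost every $\tau$, we have $P_\tau$-almost surely
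$$|w_j|\le\mu/\sqrt m,\qquad\sum_j|w_j|\le\mu\sqrt m,\qquad\sum_jw_j^2\le\mu^2 .$$

The transcript has density $\prod_j\sigma^{-1}\nu((a_j-q_j)/\sigma)$. This is Lipschitz in $\tau$, and $\nu'$ vanishes wherever $\nu$ does. By Fubini's theorem, $P_\tau(S)$ is absolutely continuous in $\tau$, and almost everywhere
$$\frac d{d\tau}P_\tau(S)=\mathbb E_\tau[\mathbf 1_SZ]\le\epsilon P_\tau(S)+\mathbb E_\tau(Z-\epsilon)_+,\qquad Z=\sum_jw_j\ell(\zeta_j).\tag{2}$$

Write $Z=Z'+Z''$, where $Z'$ keeps the terms with $|\ell(\zeta_j)|\le m^{1/4}$. Since $\zeta_j$ is independent of $w_j$, for large $m$ we have
$$\mathbb E|Z''|\le\mu\sqrt m\cdot m^{-3/4}\,\mathbb E\,\ell(\zeta)^4\le\delta/12 .$$

Let $\vartheta=32\Lambda/\eta$. The terms of $\vartheta Z'$ have conditional mean zero, and for large $m$ they are bounded by 1 in absolute value. Using $e^z\le1+z+z^2$ for $|z|\le1$ and conditioning successively, we obtain $\mathbb E\exp(\vartheta Z'-\vartheta^2I\sum_jw_j^2)\le1$. Hence $\mathbb Ee^{\vartheta Z'}\le e^{\vartheta^2I\mu^2}=e^\Lambda$. Since $z_+\le e^{\vartheta z}/\vartheta$,
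$$\mathbb E(Z'-\epsilon)_+\le\frac\eta{32}\exp(\Lambda-32\Lambda\epsilon/\eta).$$
If $\epsilon\ge\delta$, this is at most $\eta e^{-\Lambda}/32\le\delta/32$. Otherwise $\eta\le2\delta$ and $e^\Lambda\le4$, so it is at most $\delta/4$.

The last term of (2) is therefore at most $\delta/3$. Integrating (2) yields $P_1(S)\le e^\epsilon(P_0(S)+\delta/3)\le e^\epsilon P_0(S)+\delta$. ∎

**Proof of Lemma 8.** *Feasibility.* The error $\hat s_t-s_t$ is a sum of at most $h+1$ noise terms, so $|\hat s_t-s_t|\le\omega$. The definition of $u_t$ gives
$$s_t-s_t^*=(s_{t-1}-\hat s_{t-1})+\big(g(r_t)-g(u_t)\big)+\kappa\psi(s_{t-1},r_t)$$
and $g(u_t)-g(r_t^*)=s^*_{t-1}-\hat s_{t-1}$. Consequently,
$$|s_t-s^*_t|\le(1+\beta)\omega+\kappa B,\qquad|r_t-r_t^*|\le\omega+\frac{(2+\beta)\omega+\kappa B}\alpha .$$
Both bounds are less than $\theta$ for a small constant $\omega$ and small $\kappa$.

*Privacy.* Let $x^0,x^1$ be $\Delta$-neighbors that differ in slot $i$, and put $x^\tau=(1-\tau)x^0+\tau x^1$. Fix a finite horizon. We reveal the transcript $(\tilde x_1,a_1,\tilde x_2,a_2,\dots)$, where $\tilde x_t=x_t^\tau+\sigma\zeta_t$. It determines $\hat s_t$, $u_t$ and the readings $y_t=\tilde x_t+u_t$.

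For a fixed transcript, the levels are functions of $\tau$:
$$s_t=\varphi_\kappa(s_{t-1},y_t-x_t^\tau).$$
The transcript thus has the form required by Lemma 7, with the queries $x_t^\tau$ and either $s_t$ or $s_t-s_{t^-}$.

Write a dot for $\partial_\tau$, and $C$ for varying constants. Wherever the transcript has positive density, the trajectory lies in the boxes $Q_t$. For almost every such $\tau$, we have $\dot s_t=0$ for $t<i$, $|\dot s_i|\le C\Delta$, and
$$\dot s_t=\big(1+\kappa\,\partial_s\psi(s_{t-1},r_t)\big)\dot s_{t-1}\qquad(t>i).$$
By (S), $|\dot s_t|\le C\Delta e^{-\kappa\lambda(t-i)/p}$ for $t\ge i$. Since $|\dot s_t-\dot s_{t-1}|\le\kappa B|\dot s_{t-1}|$ for $t>i$, and since $2^h\kappa\ge1$, it follows that
$$\sum_t|\dot s_t-\dot s_{t-1}|\le C\Delta,\qquad\sum_{t:\,2^h\mid t}|\dot s_t|\le C\Delta .$$

The intervals $(t^-,t]$ have $h$ possible lengths, and those of equal length are disjoint. Each increment therefore enters at most $h$ queries. Exactly one load query depends on $\tau$, with derivative at most $\Delta$.

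Lemma 7 now applies with $D=C\Delta$ and $m=h+2$, uniformly in the horizon. For small $\kappa$ we have $m\ge m_0$. The remaining requirement, $\omega/(h+1)\ge AC\Delta\sqrt{(h+2)\Lambda}/\eta$, holds for $\Delta=C_1\Delta_\kappa$ with a small constant $C_1$. ∎

**Proof of Lemma 9.** For small $\kappa$, each map $\varphi_\kappa(\cdot,r)$ of the extended law is a bijection of $\mathbb R$ with a 2-Lipschitz inverse. Let $\bar\varphi(s',r)$ be the solution $s$ of $\varphi_\kappa(s,-r)=s'$. Then
$$\bar\varphi(s',r)=s'+\bar g(r)+\kappa\bar\psi(s',r),$$
where $\bar g(r)=-g(-r)$ and $\bar\psi(s',r)=-\psi(\bar\varphi(s',r),-r)$.

The function $\bar\psi$ is bounded and Lipschitz, uniformly in $\kappa$. The reversed cycle $(s^*_{-t},-r^*_{1-t})$ is a cycle of $s+\bar g(r)$. On its $t$-th box,
$$\partial_{s'}\bar\psi=-\frac{\partial_s\psi}{1+\kappa\,\partial_s\psi},$$
where $\partial_s\psi$ is evaluated within $O(\theta+\kappa)$ of $(s^*_{-t},r^*_{1-t})$. Since $\Psi>0$, condition (S) holds for $\bar\varphi$ with a small $\theta$ and constants independent of $\kappa$.

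Lemma 8 gives a random trajectory $(\bar s_t,\bar r_t)$ of $\bar\varphi$ that does not depend on the load. Its privacy says that the inequality of Definition 1 holds between $\bar r$ and any shift of $\bar r$ by at most $\Delta=C_1\Delta_\kappa$ in one coordinate. For each $n$, put
$$s_t=\bar s_{n-t}\quad(0\le t\le n),\qquad r_t=-\bar r_{n+1-t}\quad(1\le t\le n).$$
This is a feasible trajectory of $\varphi_\kappa$ of length $n$, and its flows have the same shift property.

Pad the flows with zeros. The distributions of $(s_0,r)$ on the compact space $[0,c]\times[-b,b]^{\mathbb N}$ have a weakly convergent subsequence as $n\to\infty$. Feasibility of the first $T$ steps is a closed condition, so the limit is almost surely feasible.

Let $\mathbf 1_i$ be the $i$-th unit vector. For $|d|\le\Delta$ and every continuous $f:\mathbb R^T\to[0,1]$ of the first $T$ flows, the inequality
$$\mathbb Ef(r)\le e^\epsilon\,\mathbb Ef(r+d\mathbf 1_i)+\delta$$
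passes to the limit. Such functions approximate indicators of Borel sets in $L^1$ of any finite measure. The limit therefore defines a private oblivious mechanism. ∎

**Proof of Lemma 10.** We follow the strategy of [8]. Fix a mechanism that is private for sensitivity $\Delta$. Let $B>0$ bound $|\psi|$, take $k$ from Lemma 1, and put $h=\lfloor\log_5(c/(\kappa Bk))\rfloor$. For small $\kappa$ we have $h\ge\frac12\ln(1/\kappa)$ and $h\ge3600\Lambda$.

For $w\in\{0,1\}^{5^h}$, let $x(w)$ have load $b+\Delta w_j$ throughout the $j$-th block of $k$ slots, and load $b$ afterwards. Using the extended $g$, define
$$G_j(y,w)=\sum_{t\le jk}g(y_t-x_t(w)),\qquad1\le j\le5^h .$$
This vector has two properties.

- If $y$ is produced on input $x(w)$, then $G_j=s_{jk}-s_0-\kappa\sum_{t\le jk}\psi(s_{t-1},r_t)$. Hence $\max G-\min G\le2c$.
- Flipping $w_i$ leaves $G_j$ unchanged for $j<i$, and adds a common value $a$ to all $G_j$ with $j\ge i$. This value depends on $y$, but $|a|\ge\gamma:=\alpha k\Delta$.

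*The test.* Place the indices at the leaves of a 5-ary tree of height $h$. For a node $v$, let $R_v$ be the range of $G$ below $v$, and let $T_v$ be the midpoint between its maximum and minimum there. If $v$ has children $v_1,\dots,v_5$, put $D_v=2T_{v_3}-T_{v_1}-T_{v_5}$.

Any two children satisfy $R_v\ge\frac12(R_{v_j}+R_{v_l})+|T_{v_j}-T_{v_l}|$. Use this twice for two children with the largest and smallest midpoints, and use $R_v\ge R_{v_j}$ for the other three. This gives $5R_v\ge\sum_jR_{v_j}+|D_v|$. Telescoping along the path to a uniformly random leaf yields
$$\mathbb E\sum_{v\text{ on the path}}|D_v|\le5(\max G-\min G).\tag{3}$$

On the path to a leaf $i$, let $\chi_v=1$ if the path enters $v_2$, let $\chi_v=-1$ if it enters $v_4$, and let $\chi_v=0$ otherwise. Put $\Gamma=1200c/h$. Let $Z(G,i)$ be the sum over the path of the values $\chi_vD_v$, each clipped to $[-\Gamma,\Gamma]$. Finally, put $\gamma'=\min(\gamma,\Gamma/2)$. The test *fires* if $|Z|\ge\gamma'h/12$.

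*The true string.* Let $w$ and $i$ be independent and uniform, and let $y$ be produced on input $x(w)$. Given $(w,y)$, the partial sums of $Z(G(y,w),i)$ form a martingale with increments bounded by $\Gamma$. By Azuma's inequality, the test fires with probability at most
$$q=2\exp\Big(-\frac{\gamma'^2h}{288\,\Gamma^2}\Big).$$

*The flipped string.* By (3), the expected number of path nodes with $|D_v|>\Gamma/2$ is at most $20c/\Gamma=h/60$. This number exceeds $h/6$ with probability at most $1/10$. The number of path nodes with $\chi_v\ne0$ is binomial with mean $2h/5$. It is below $h/3$ with probability at most $e^{-2h/225}\le1/10$. So with probability at least $0.8$, at least $h/6$ path nodes have both $\chi_v\ne0$ and $|D_v|\le\Gamma/2$.

Now flip $w_i$ and keep $y$. At every path node with $\chi_v\ne0$, the value $\chi_vD_v$ changes by exactly $a$. All clipped terms thus move weakly in the same direction, and those just counted move by at least $\gamma'$. Hence the test for the flipped string fires with probability at least $0.8-q$.

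*Comparison.* The flipped string is again uniform and independent of $i$. The two probabilities therefore concern the same test, with the mechanism run on streams that differ in $k$ slots. Lemma 1 gives $0.8-q\le e^\Lambda q+1/4$, and so
$$q\ge\frac{0.55}{1+e^\Lambda}\ge2e^{-3\Lambda}.$$
It follows that $\gamma'<30\Gamma\sqrt{\Lambda/h}\le\Gamma/2$. Thus $\gamma'=\gamma$, and
$$\alpha k\Delta\le\frac{36000\,c\sqrt\Lambda}{h^{3/2}} .$$
The bounds $k\ge\Lambda/(16\eta)$ and $h\ge\frac12\ln(1/\kappa)$ complete the proof. ∎
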